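\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newtheorem{setting}[definition]{Setting}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\fR}{\mathfrak R}
\newcommand{\eps}{\varepsilon}

\title{Convergence rates of natural policy gradient methods\\ for definable policy classes and generic rewards}
\author{Claude}
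\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study natural policy gradient (NPG) methods with exact gradients in finite discounted Markov decision processes, fully or partially observable, in which all states have positive frequency. The policy class is only required to be definable in $\R_{\mathrm{an},\exp}$, which allows log-linear policies and neural networks. We show that for almost every reward vector the convergence rates known for tabular policies persist, without an error floor. For continuously differentiable classes of positive policies, every NPG flow that exists for all time converges to one of finitely many policies. The rate is linear for the metrics of Kakade and of Morimura et al., and $O(t^{-1/(\sigma-1)})$ for the $\sigma$-geometries with $1<\sigma<2$. The corresponding statement is false for every $\sigma\ge2$. For small constant step sizes we prove the same rates for the NPG iteration with log-linear policies, and linear convergence of approximately solved KL-penalized updates over any definable class. The limit need not be optimal in general. For tabular softmax policies with deterministic observations, Kakade's iteration converges to a strict local maximizer from almost every initialization. All results follow from one gradient inequality, which we obtain by differentiating nearly stationary policies with respect to the reward. Its constants are not explicit.
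\end{abstract}

\section{Introduction}

In a Markov decision process (MDP) one looks for a policy with large expected reward $R$. In applications the search is restricted to a parametrized class $\{\pi_\theta\}$, because the state space is large or because the agent sees only an observation of the state. \emph{Natural policy gradient} (NPG) methods move the parameter in the direction $G(\theta)^+\nabla R(\theta)$, where $G(\theta)$ is the Gram matrix of a Riemannian metric. The best known metrics are due to Kakade~\cite{kakade} and to Morimura et al.~\cite{morimura}.

M\"uller and Mont\'ufar~\cite{MM} identified both as Hessian geometries on the polytope of state-action frequencies, and embedded Morimura's metric as the case $\sigma=1$ in a family of $\sigma$-geometries. They considered regular parametrizations, that is, those which can move the policy in every direction. If the optimal policy is unique, as it is for almost every reward, they proved that the optimality gap of the NPG flow is $O(\omega_\sigma(t))$, where
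\begin{equation}\label{eq:rates}
\omega_\sigma(t)=\begin{cases}
e^{-ct}&\text{for Kakade's metric and for }\sigma=1,\\
t^{-1/(\sigma-1)}&\text{for }1<\sigma<2,
\end{cases}
\end{equation}
with some $c>0$. They left general policy classes and partially observable MDPs (POMDPs) as open directions. In these cases the feasible state-action frequencies form a non-convex set, whose closure can be singular, and the Bregman divergence to the optimum is no longer a Lyapunov function.

Optimizing memoryless policies in POMDPs is NP-hard~\cite{vlassis} and there are suboptimal local maxima, so global optimality has to be given up. The remaining question is whether the fast rates~\eqref{eq:rates} are due to convexity or to the metric. We show that, for generic rewards, they are due to the metric.

\paragraph{Contributions}
We consider finite state and action spaces, positive state frequencies and exact gradients. The policy class is definable in the sense of Section~\ref{sec:mdp}, and we make no assumption on its approximation power. The positive results below hold for Lebesgue almost every reward vector.
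\begin{itemize}
\item For $C^1$ classes of positive policies and each metric in~\eqref{eq:rates}, the natural gradient satisfies a global {\L}ojasiewicz inequality relative to a finite set of policies. The exponent is the same as in the tabular case (Theorem~\ref{thm:main}). Entropic regularizers are allowed.
\item For these classes, every NPG flow that exists for all time converges to one of these policies at the rate~\eqref{eq:rates} (Theorem~\ref{thm:flow}). Genericity, definability and the condition $\sigma<2$ are all needed (Examples~\ref{ex:generic}--\ref{ex:sigma}).
\item For log-linear policies with arbitrary features, the unregularized NPG iteration with a small constant step size has the same rates (Theorem~\ref{thm:loglinear}).
\item For any definable class, smooth or not, KL-penalized updates with a small constant step size converge linearly, provided each update attains a fixed fraction of the locally best surrogate value (Theorem~\ref{thm:prox}).
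\item In all these cases the limit is the best policy in the closure of the class if the initial reward is close enough to the best one (Corollary~\ref{cor:best}). For tabular softmax policies with deterministic observations, Kakade's iteration with a small step size converges linearly to a strict local maximizer from almost every initialization (Theorem~\ref{thm:localmax}).
\end{itemize}

\paragraph{Related work}
Linear convergence of Kakade's NPG for tabular policies is well understood, see~\cite{khodadadian,cen,xiao} and the recent works~\cite{nanda,liwei}. With function approximation, the standard bounds on the optimality gap contain an additive approximation error. This applies to the sublinear bounds of~\cite{agarwal}, to the linear bounds for increasing step sizes of~\cite{yuan,alfano}, and to the bounds for POMDPs of~\cite{azizzadenesheli,cayci}. Such bounds compare the iterates with an optimal policy, which we do not, but they say nothing about convergence once the error floor is reached. For log-linear bandits, \cite{mei} proves global convergence under conditions that relate the features to the ordering of the rewards. For Morimura's metric the closest work is~\cite{MCM}, which gives explicit linear rates for regular parametrizations, and a sublinear rate up to an approximation error for general ones. In Markov potential games, \cite{zhang} proves convergence of natural gradient play assuming that stationary policies are isolated, with a sublinear bound on the Nash gap. We are not aware of an earlier linear rate without error floor that holds for arbitrary features or networks.

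Our tools come from tame optimization. The Kurdyka--{\L}ojasiewicz inequality~\cite{kurdyka} gives convergence of bounded definable gradient flows, and~\cite{chen} proves convergence of non-convex mirror flows by a reparametrization. The rate in such arguments depends on an exponent that is usually unknown. Once the exponent is known, the passage to rates is standard~\cite{attouch}, and we follow it. The idea that a generic linear perturbation makes a tame problem non-degenerate, with finitely many critical points, is taken from~\cite{BDL,DIL}.

The results of~\cite{BDL,DIL} are Euclidean and do not give ours. The Fisher metric is Euclidean in the coordinates $u_i=\sqrt{\eta_i}$, where $\eta$ is the state-action frequency. There the reward is $\sum_ir_iu_i^2$, so a perturbation of $r_i$ vanishes to second order on the face $u_i=0$. Transversality therefore fails on the boundary, which is where NPG methods typically converge. We get around this by observing that a critical frequency is the gradient of its critical value with respect to $r$. By the symmetry of second derivatives, it does not move when we change the reward of a pair that it does not visit. This gains the missing order.

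\paragraph{Notation}
We write $\Delta_{\mathcal Y}^{\mathcal X}$ for the Markov kernels from $\mathcal X$ to $\mathcal Y$, $\|\cdot\|$ for the Euclidean norm and $G^+$ for the Moore--Penrose inverse. Products and powers of vectors are entrywise. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the decision process, the reward, the class and the method, but not on the parameter or the initialization. Constants hidden in $O(\cdot)$ may also depend on the trajectory. We write $x\asymp y$ if $x/y$ stays between two positive constants.

\section{Markov decision processes and policy classes}\label{sec:mdp}

Fix finite sets $\cS$ and $\cA$ of states and actions, a transition kernel, an initial distribution $\mu$ and a discount factor $\gamma\in(0,1)$. We put $n=|\cS||\cA|$ and often index state-action pairs by $i$ or $j$. A policy $\pi\in\Delta_\cA^\cS$ has the \emph{state-action frequency}
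\[
\eta^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^{\pi,\mu}(s_t=s,a_t=a)=\rho^\pi(s)\pi(a|s),
\]
where $\rho^\pi$ is the state marginal. These vectors form a polytope $\cN$. For a reward vector $r\in\R^n$ the expected reward is $R(\pi)=\langle r,\eta^\pi\rangle$. By the policy gradient theorem its derivative in a direction $\dot\pi$ is $\sum_{s,a}\rho^\pi(s)Q^\pi(s,a)\dot\pi(a|s)$, where $Q^\pi(s,a)$ is the expected discounted sum of rewards starting from $(s,a)$. Throughout the paper we make the following assumption, as in~\cite{MM}. It holds whenever $\mu>0$.

\begin{assumption}[Positivity]\label{ass:pos}
We have $\rho^\pi(s)>0$ for all $s\in\cS$ and $\pi\in\Delta_\cA^\cS$.
\end{assumption}

The maps $\pi\mapsto\rho^\pi$ and $\pi\mapsto Q^\pi$ are smooth near the compact set $\Delta^\cS_\cA$. Hence $\rho^\pi\ge c$, the vectors $\pi$ and $\eta^\pi$ are Lipschitz functions of each other, and so are $\sqrt\pi$ and $\sqrt{\eta^\pi}$. In particular, convergence of frequencies is equivalent to convergence of policies.

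\paragraph{Partially observable systems}
Given an observation kernel $\beta\in\Delta_\cO^\cS$, a policy $\pi'\in\Delta_\cA^\cO$ acts through $\pi(a|s)=\sum_o\beta(o|s)\pi'(a|o)$. A class of observation-based policies is thus a class of policies in $\Delta_\cA^\cS$, and this is how~\cite{MM} defines NPG methods for POMDPs. If one prefers the Fisher information of $\pi'$ itself, one takes the pairs $(s,o)$ with $\beta(o|s)>0$ as states. The observations are then deterministic, and ``almost every reward'' refers to functions of $(s,o,a)$.

\paragraph{Definable classes}
By \emph{definable} we mean definable in the o-minimal structure $\R_{\mathrm{an},\exp}$~\cite{DMM}. Polynomials, $\exp$, $\log$, real powers and $\max$ are definable. Definability is preserved by composition, differentiation, closures, limits, infima and all other first-order constructions. Log-linear policies are therefore definable. So are finite networks built from affine maps, ReLU, sigmoid, $\tanh$, softplus, normalization layers, attention and softmax outputs.

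We use the following standard facts~\cite{dries,DM}.
\begin{itemize}
\item \emph{Monotonicity.} A definable function of one variable has one-sided limits in $[-\infty,\infty]$. An infinite definable subset of $\R$ contains an interval.
\item \emph{Choice.} A definable family of non-empty sets admits a definable selection.
\item \emph{Cell decomposition.} Given finitely many definable sets and functions, there is a cylindrical partition into finitely many $C^2$ cells that is compatible with the sets and on whose cells the functions are $C^2$. In particular, a definable subset of $\R^n$ either contains a ball, or its closure has dimension less than $n$ and is a null set.
\end{itemize}

\begin{setting}\label{set:main}
Let $\Theta\subseteq\R^p$ be non-empty and definable, and let $\theta\mapsto\pi_\theta\in\Delta_\cA^\cS$ be definable on $\Theta$. Write $\eta_\theta$ and $\rho_\theta$ for the frequencies of $\pi_\theta$, and $\cN_\Theta$ for the closure of $\{\eta_\theta:\theta\in\Theta\}$. The objective is
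\[
\fR_r(\eta)=\langle r,\eta\rangle+U(\eta),\qquad R_r(\theta)=\fR_r(\eta_\theta),
\]
where $U\colon\cN\to\R$ is a fixed definable function that is $C^1$ on the relative interior of $\cN$ and Lipschitz as a function of $\sqrt\eta$. We drop the index $r$ when it is fixed. The class is called \emph{smooth} if $\Theta$ is open, $\theta\mapsto\pi_\theta$ is $C^1$ and $\pi_\theta>0$.
\end{setting}

The main case is $U=0$. Since $x\mapsto x^2\log x$ is Lipschitz on $[0,1]$, multiples of the entropy and of the conditional entropy of $\eta$ are also admissible.

\section{Natural policy gradient methods}

For a smooth class, the Gram matrices of Kakade's metric and of the $\sigma$-geometry are
\[
G_K(\theta)=\sum_{s,a}\rho_\theta(s)\frac{\nabla\pi_\theta(a|s)\nabla\pi_\theta(a|s)^\top}{\pi_\theta(a|s)},\qquad
G_\sigma(\theta)=\sum_{s,a}\frac{\nabla\eta_\theta(s,a)\nabla\eta_\theta(s,a)^\top}{\eta_\theta(s,a)^\sigma}.
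\]
Morimura's metric is $G_1$. Unless stated otherwise, $G$ denotes either $G_\sigma$ with $1\le\sigma<2$, or $G_K$, in which case we set $\sigma=1$. We use the coordinates
\[
u=\eta^{1/q},\qquad\text{where}\quad q=\frac2{2-\sigma}\ge2,\qquad 1-\frac1q=\frac\sigma2 .
\]
Decorations carry over from $\eta$ to $u$, so that $\bar u=\bar\eta^{1/q}$ and $u_\theta=\eta_\theta^{1/q}$. The objective $\fR$ is Lipschitz in $u$, because $\sqrt\eta=u^{q/2}$.

In these coordinates the $\sigma$-geometry is Euclidean. Moreover, $G_1-G_K$ is the Fisher matrix of $\rho_\theta$~\cite{morimura,MM}. It is at most $CG_K$, since $\rho^\pi$ is smooth in $\pi$ and bounded below. Thus, for $w\in\R^p$,
\begin{equation}\label{eq:compare}
w^\top G_\sigma(\theta)w=q^2\|Du_\theta\,w\|^2,\qquad G_K\preceq G_1\preceq CG_K .
\end{equation}
The kernel of $G(\theta)$ is that of $D\eta_\theta$, so $\nabla R(\theta)$ lies in the range of $G(\theta)$. The length of the natural gradient is therefore
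\begin{equation}\label{eq:g}
g(\theta)\coloneqq\big(\nabla R(\theta)^\top G(\theta)^+\nabla R(\theta)\big)^{1/2}=\max\{\langle\nabla R(\theta),w\rangle:w^\top G(\theta)w\le1\}.
\end{equation}
We make no assumption on the rank of $G$. We measure errors in value and in position at once, by
\[
E(\eta,\bar\eta)\coloneqq|\fR(\eta)-\fR(\bar\eta)|+\|u-\bar u\|^q,\qquad E(\eta,\cC)\coloneqq\min_{\bar\eta\in\cC}E(\eta,\bar\eta).
\]
For $\sigma=1$ the second summand is the squared Hellinger distance.

\section{A gradient inequality for generic rewards}

\begin{theorem}[Generic gradient inequality]\label{thm:main}
Consider Setting~\ref{set:main} with a smooth class, and let $G$ be $G_K$ or $G_\sigma$ with $1\le\sigma<2$. There is a closed definable set $\Sigma\subset\R^n$ of dimension less than $n$ with the following property. For every $r\notin\Sigma$ there are a non-empty finite set $\cC\subseteq\cN_\Theta$ and $c>0$ such that
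\begin{equation}\label{eq:main}
\nabla R(\theta)^\top G(\theta)^+\nabla R(\theta)\ \ge\ c\,E(\eta_\theta,\cC)^\sigma\qquad\text{for all }\theta\in\Theta .
\end{equation}
\end{theorem}

The points of $\cC$ may lie on the boundary of $\cN$, may be singular points of $\cN_\Theta$, and may be approached only as $\theta\to\infty$. Adding independent uniform noise from $[-\eps,\eps]$ to the entries of any reward vector moves it out of $\Sigma$ almost surely, and changes the reward of each policy by at most $\eps$.

We prove a more general statement, which also covers the KL-penalized updates of Section~\ref{sec:discrete}. It applies to any measure of stationarity that detects short curves along which the reward changes quickly. Let
\[
J(\eta,\eta')=\sum_j(\eta_j-\eta_j')\log(\eta_j/\eta_j')
\]
be the symmetrized KL divergence, where terms with $\eta_j=\eta'_j=0$ are omitted.

\begin{definition}[Progress measure]\label{def:progress}
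Consider Setting~\ref{set:main} and fix $q\ge2$. Let $a_\eps\in(0,1]$ and $b_\eps\ge a_\eps^q$ be given for small $\eps>0$. A \emph{test family of size $(a_\eps,b_\eps)$ for the reward $r$} is a family of $C^1$ curves $\theta_\eps\colon[-\tau_0,\tau_0]\to\Theta$, along which $u$ and $R_r$ are $C^1$, such that uniformly in $\tau$ as $\eps\to0$:
\begin{itemize}
\item[(T1)] $\|\partial_\tau u_{\theta_\eps(\tau)}\|\le Ca_\eps$;
\item[(T2)] $|\partial_\tau R_r(\theta_\eps(\tau))|\ge cb_\eps$;
\item[(T3)] if $q=2$, then $J(\eta_{\theta_\eps(\tau)},\eta_{\theta_\eps(0)})\le(C\tau^2+o(1))a_\eps^2$.
\end{itemize}
Here $\tau_0,c,C>0$ may depend on the family. A definable function $(r,\theta)\mapsto\psi_r(\theta)\in[0,\infty)$ is a \emph{progress measure} if $\liminf_{\eps\to0}\psi_r(\theta_\eps(0))/b_\eps>0$ for every $r$ and every test family for $r$.
\end{definition}

\begin{proposition}[Generic error bound]\label{prop:master}
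Consider Setting~\ref{set:main} and let $\psi$ be a progress measure. For every $r$ outside a closed definable set of dimension less than $n$, there are a non-empty finite set $\cC\subseteq\cN_\Theta$ and $c>0$ such that $\psi_r(\theta)\ge cE(\eta_\theta,\cC)$ for all $\theta\in\Theta$.
\end{proposition}

The proof needs two lemmas on definable functions on a \emph{box} $B\times(0,\eps_0)$, where $B\subseteq\R^n$ is an open ball. \emph{Shrinking} the box means replacing $B$ by a ball whose closure lies in $B$, and decreasing $\eps_0$. In every finite definable partition of a box, one part contains a box: in a compatible cell decomposition, take the lowest cell above $\eps=0$ over an open cell in $B$. In the same way, every definable function on a box is $C^2$ and has constant sign in $\{-,0,+\}$ after shrinking. We write $\partial_i$ for the derivative with respect to $r_i$.

\begin{lemma}[Limits and derivatives]\label{lem:limits}
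Let $f$ be a definable function on a box such that $f_0(r)=\lim_{\eps\to0}f(r,\eps)$ is finite for all $r$. After shrinking, $f$ and $f_0$ are $C^2$, and
\[
f\to f_0,\qquad\partial_if\to\partial_if_0,\qquad\eps\,\partial_\eps f\to0\qquad\text{uniformly on $B$ as }\eps\to0 .
\]
\end{lemma}

\begin{proof}
The function $f_0$ is definable. We may thus assume that $f$ and $f_0$ are $C^2$ and, by subtracting it, that $f_0=0$. Let $k$ be one of $f$, $\partial_if$ and $\eps\partial_\eps f$. After shrinking, $k$ is monotone in $\eps$ and its limit $k_0\colon B\to[-\infty,\infty]$ is continuous. By Dini's theorem, $k/(1+|k|)$ converges uniformly after another shrinking. It remains to show that $k_0=0$. Otherwise $k$ has constant sign and is bounded away from zero on some box. For $k=\partial_if$, integration along a segment in direction $e_i$ then contradicts $f\to0$. For $k=\eps\partial_\eps f$, integration in $\eps$ does.
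\end{proof}

The next lemma controls the KL divergence between very small probabilities. It is used only for (T3).

\begin{lemma}[Small entries]\label{lem:level}
Let $f>0$ be a definable function on a box with $f(r,\eps)\to0$ for all $r$. After shrinking, $f(r,\eps')\,|\log f(r',\eps'')|\to0$ as $\eps\to0$, uniformly over $r,r'\in B$ and $\eps',\eps''\in[\eps/2,2\eps]$.
\end{lemma}

\begin{proof}
Let $\log_k$ be the $k$-fold logarithm. Marker and Miller~\cite{marker} proved that for every function $\xi$ definable in $\R_{\mathrm{an},\exp}$ with $\xi(x)\to\infty$ as $x\to\infty$, there are $k,l\ge1$ with $\log_k\xi(x)/\log_lx\to1$. Hence $B$ is covered by the countably many definable sets
\[
\big\{r:\log_k(1/f(r,\eps))/\log_l(1/\eps)\to1\text{ as }\eps\to0\big\}.
\]
One of them is not a null set and so contains a ball. By Lemma~\ref{lem:limits} we may assume that this convergence and the convergence $f\to0$ are uniform. Put $x=1/f(r,\eps')$ and $y=1/f(r',\eps'')$. For small $\eps$, both are large and $\log_ky\le2\log_kx$. This forces $\log y\le\sqrt x$, because $\log_{k-1}(\sqrt x)/\log_kx\to\infty$. Thus $(\log y)/x\le x^{-1/2}\to0$.
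\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
Let $\cC_r$ be the set of limits of sequences $\eta_{\theta_k}$ with $\psi_r(\theta_k)\to0$. These sets form a definable family.

We will consider definable maps $\theta(r,\eps)$ from a box to $\Theta$. For such a map we write $\eta(r,\eps)$ and $u(r,\eps)$ for the associated vectors, and $f(r,\eps)=R_r(\theta(r,\eps))$. We always shrink the box so that all of these are $C^2$. Since $R_r(\theta)=R_{r+te_i}(\theta)-t\,(\eta_\theta)_i$, we have
\begin{equation}\label{eq:envelope}
\frac{d}{dt}R_r\big(\theta(r+te_i,\eps)\big)=\big(\partial_if-\eta_i-t\,\partial_i\eta_i\big)(r+te_i,\eps).
\end{equation}
To check (T3) we use two elementary bounds for $x,y,a>0$:
\begin{align}
(x-y)\log(x/y)&\le C(\sqrt x-\sqrt y)^2&&\text{if }x\asymp y,\label{eq:J1}\\
(x-y)\log(x/y)&\le a^2(x'+y')(|\log x'|+|\log y'|)&&\text{if }x=a^2x',\ y=a^2y'.\label{eq:J2}
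\end{align}

\emph{Step 1: critical frequencies are gradients.} Let $\bar\eta(r)\in\cC_r$ be a definable selection on a ball, and put $v(r)=\fR_r(\bar\eta(r))$. We claim that
\begin{equation}\label{eq:gradient}
\nabla v=\bar\eta\qquad\text{on a smaller ball.}
\end{equation}
Choose $\theta(r,\eps)$ definably such that $\|u(r,\eps)-\bar u(r)\|+\psi_r(\theta(r,\eps))<\eps$. Apply Lemma~\ref{lem:limits} to $u\to\bar u$ and to $f\to v$. Shrink further so that each $\bar u_j$ and each $u_j$ is either positive or identically zero, and so that Lemma~\ref{lem:level} holds for every positive $\eta_j$ with $\bar\eta_j=0$.

Suppose that $\partial_iv(r)\ne\bar\eta_i(r)$ for some $r\in B$ and some $i$, and put $\theta_\eps(\tau)=\theta(r+\tau e_i,\eps)$. We check that this is a test family of size $(1,1)$ if $\tau_0$ is small. Property (T1) holds because $\partial_iu$ converges uniformly, and (T2) follows from~\eqref{eq:envelope}. In (T3), an index $j$ with $\bar\eta_j>0$ contributes at most $C\tau^2$ by~\eqref{eq:J1}. Any other index contributes $o(1)$ by~\eqref{eq:J2} and Lemma~\ref{lem:level}. But $\psi_r(\theta_\eps(0))\to0$, which contradicts Definition~\ref{def:progress}. This proves~\eqref{eq:gradient}.

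\emph{Step 2: $\cC_r$ is generically finite.} The set $\cC_r$ is infinite if and only if one of its coordinate projections contains an interval. So the set $\Sigma_1$ of such $r$ is definable. Suppose that it contains a ball. By choice and cell decomposition, there are a ball $B$, an open interval $I$, an index $j$ and a definable map $\bar\eta(r,z)\in\cC_r$ on $B\times I$ with $\bar\eta_j(r,z)=z$. We may assume that $\bar\eta$ and $v(r,z)=\fR_r(\bar\eta(r,z))$ are $C^1$.

Fix $(r_0,z_0)\in B\times I$ and $\zeta\in\R^n$, and substitute $z=z_0+\langle\zeta,r-r_0\rangle$. Step 1 applies in every small ball around $r_0$, so by continuity
\[
\nabla_rv+\zeta\,\partial_zv=\bar\eta\qquad\text{at }(r_0,z_0).
\]
Since $\zeta$ and $(r_0,z_0)$ are arbitrary, $\partial_zv=0$ and $\bar\eta=\nabla_rv$ on $B\times I$. Then $\bar\eta$ does not depend on $z$, a contradiction.

\emph{Step 3: the bound generically holds near $\cC_r$.} For $\bar\eta\in\cC_r$ let $m(r,\bar\eta,\eps)\in[0,\infty]$ be the infimum of $\psi_r(\theta)/E(\eta_\theta,\bar\eta)$ over all $\theta$ with $\|u_\theta-\bar u\|=\eps$. By monotonicity it has a limit as $\eps\to0$. Let $\Sigma_2$ be the definable set of all $r$ for which this limit is zero for some $\bar\eta\in\cC_r$.

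Suppose that $\Sigma_2$ contains a ball. By choice, there are definable maps $\bar\eta(r)\in\cC_r$ and $\theta(r,\eps)$ on a box such that, with $v(r)=\fR_r(\bar\eta(r))$ and $d=f-v$,
\begin{equation}\label{eq:bad}
u(r,\eps)=\bar u(r)+\eps\,w(r,\eps),\qquad\|w\|=1,\qquad\frac{\psi_r(\theta(r,\eps))}{|d(r,\eps)|+\eps^q}\to0\quad\text{for all }r .
\end{equation}
After shrinking we may assume the following.
\begin{itemize}
\item The functions $v$ and $\bar u$ are $C^2$, and $\nabla v=\bar\eta$.
\item We have $w\to\bar w$ in the sense of Lemma~\ref{lem:limits}, where $\|\bar w\|=1$.
\item Each of $\bar u_j$, $w_j$ and $\bar w_j$ has constant sign. Lemma~\ref{lem:level} holds for $w_j^2$ whenever $w_j\ne0=\bar w_j$.
\item Either $d/\eps^q\to0$ for no $r$, or $d/\eps^q\to0$ for all $r$ in the sense of Lemma~\ref{lem:limits}.
\end{itemize}
Fix $r\in B$. We construct a test family of size $(\eps,|d(r,\eps)|+\eps^q)$ with $\theta_\eps(0)=\theta(r,\eps)$, which contradicts~\eqref{eq:bad}.

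\emph{Case A: $d/\eps^q\not\to0$.} Since $\fR_r$ is Lipschitz in $u$, we have $c\eps^q\le|d|\le C\eps$ for small $\eps$. The limit of $\eps\,\partial_\eps d/d$ exists by monotonicity. By l'H\^opital's rule it equals $\lim\log|d|/\log\eps$, which lies in $[1,q]$. Therefore $\eps|\partial_\eps d(r,\eps')|\asymp|d(r,\eps)|$ for $\eps'\in[\eps/2,2\eps]$. So the curves
\[
\theta_\eps(\tau)=\theta(r,(1+\tau)\eps),\qquad|\tau|\le1/2,
\]
satisfy (T2). They satisfy (T1) because $\partial_\eps u=w+\eps\,\partial_\eps w$ is bounded.

In the remaining cases $d=o(\eps^q)$ and $\nabla_rd=o(\eps^q)$ uniformly. Choose $i$ with $\bar w_i\ne0$. As $\partial_if=\bar\eta_i+\partial_id$, identity~\eqref{eq:envelope} becomes
\begin{equation}\label{eq:envelope2}
\frac{d}{dt}R_r\big(\theta(r+te_i,\eps)\big)=-\big(\eta_i-\bar\eta_i+t\,\partial_i\eta_i\big)(r+te_i,\eps)+o(\eps^q).
\end{equation}

\emph{Case B: $d=o(\eps^q)$ and $\bar u_i>0$.} Here $|\eta_i-\bar\eta_i|\ge c\eps$, while $\partial_i\eta_i$ and $\partial_iu$ are bounded. Take
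\[
\theta_\eps(\tau)=\theta(r+\tau\eps e_i,\eps).
\]
Then (T1) holds. For small $\tau_0$, \eqref{eq:envelope2} gives $|\partial_\tau R_r|\ge c\eps^2\ge c\eps^q$, which is (T2).

\emph{Case C: $d=o(\eps^q)$ and $\bar u_i=0$.} Here $\eta_i=\eps^qw_i^q\ge c\eps^q$ and $|\partial_i\eta_i|\le C\eps^q$. Take
\[
\theta_\eps(\tau)=\theta(r+\tau e_i,\eps).
\]
For small $\tau_0$, \eqref{eq:envelope2} gives (T2). Since $\bar\eta_i$ vanishes on all of $B$, we have
\[
\partial_i\bar\eta_j=\partial_i\partial_jv=\partial_j\bar\eta_i=0\qquad\text{for all }j .
\]
So $\bar u$ is constant in the direction $e_i$, and $\partial_iu=\eps\,\partial_iw=O(\eps)$. This is (T1).

It remains to check (T3) in all three cases, for $q=2$. If $\bar u_j>0$ or $\bar w_j\ne0$, then $\eta_j$ changes only by a bounded factor along the curve. By~\eqref{eq:J1} and (T1), the index $j$ contributes at most $C\tau^2\eps^2$. Otherwise, along the curve $\eta_j=(\eps')^2w_j(r',\eps')^2$ with $r'\in B$ and $\eps'\in[\eps/2,2\eps]$. Either $w_j=0$, or~\eqref{eq:J2} with $a=\eps$ and Lemma~\ref{lem:level} show that the contribution is $o(\eps^2)$. We have reached the contradiction, so $\Sigma_2$ contains no ball.

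\emph{Step 4: conclusion.} The closure of $\Sigma_1\cup\Sigma_2$ is definable and has dimension less than $n$. For $r$ outside it, $\cC_r$ is finite, and $\psi_r(\theta)\ge cE(\eta_\theta,\bar\eta)$ whenever $\eta_\theta$ lies in a suitable open neighborhood of some $\bar\eta\in\cC_r$. For all other $\theta$ we have $\psi_r(\theta)\ge c$, by compactness of $\cN_\Theta$ and the definition of $\cC_r$. Since $E$ is bounded, the claim holds with $\cC=\cC_r$, or with any singleton if $\cC_r$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\psi_r(\theta)=g(\theta)^{2/\sigma}$ is definable in $(r,\theta)$. For a test family, \eqref{eq:compare}, \eqref{eq:g}, (T1) and (T2) give
\[
g(\theta_\eps(0))\ge c\,b_\eps/a_\eps\ge c\,b_\eps^{1-1/q}=c\,b_\eps^{\sigma/2}.
\]
So $\psi$ is a progress measure, and Proposition~\ref{prop:master} yields~\eqref{eq:main}.
\end{proof}

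\section{Convergence of natural policy gradient flows}

A \emph{solution of the NPG flow} is a locally absolutely continuous curve $\theta\colon[0,T)\to\Theta$ with $\partial_t\theta=G(\theta)^+\nabla R(\theta)$ for almost all $t$. We write $\eta(t)=\eta_{\theta(t)}$ and $R(t)=R(\theta(t))$. For a general class a solution can cease to exist in finite time, for example where the rank of $G$ drops. For log-linear classes with $U=0$ this does not happen, see Lemma~\ref{lem:bounded}.

\begin{theorem}[Convergence rates of NPG flows]\label{thm:flow}
In the situation of Theorem~\ref{thm:main}, let $r\notin\Sigma$. Every solution of the NPG flow has the following properties.
\begin{enumerate}
\item The curve $\eta(t)$ has length at most $C$ and converges to some $\eta_\infty\in\cN_\Theta$ as $t\to T$.
\item For $0<\eps<1/2$, the total time during which $E(\eta(t),\cC)\ge\eps$ is at most $C\log(1/\eps)$ if $\sigma=1$, and at most $C\eps^{1-\sigma}$ if $\sigma>1$.
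\item If $T=\infty$, then $\eta_\infty\in\cC$ and $E(\eta(t),\eta_\infty)=O(\omega_\sigma(t))$, with $\omega_\sigma$ as in~\eqref{eq:rates}.
\end{enumerate}
The constant $C$ and the exponent $c$ in $\omega_1$ do not depend on the solution.
\end{theorem}

\begin{proof}
For almost all $t$ we have $\partial_tR=g^2$ and, by~\eqref{eq:compare}, $\|\partial_tu\|\le Cg$. Let $d(x)$ be the distance from $x\in\R$ to the finite set $\fR(\cC)$. By~\eqref{eq:main}, $g\le C\,d(R)^{-\sigma/2}\partial_tR$ whenever $d(R)>0$. At almost all times with $d(R)=0$ we have $\partial_tR=0$ and hence $g=0$. Since $\sigma<2$,
\begin{equation}\label{eq:length}
\int_{t_1}^{t_2}\|\partial_tu\|\,dt\le C\int_{R(t_1)}^{R(t_2)}d(x)^{-\sigma/2}dx\le C\big(R(t_2)-R(t_1)\big)^{1/q}.
\end{equation}
This proves the first claim, because $R$ is bounded and $\eta$ is Lipschitz in $u$.

If $E(\eta(t),\cC)\ge\eps$, then $\partial_tR\ge c\max\{\eps,d(R)\}^\sigma$. The set of such times has measure at most $C\int\max\{\eps,d(x)\}^{-\sigma}dx$, where the integral is over the bounded range of $\fR$. This gives the second claim.

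If $T=\infty$, the first two claims imply $\eta_\infty\in\cC$. For large $t$ we then have $E(\eta(t),\cC)=E(\eta(t),\eta_\infty)$. So the gap $y(t)=\fR(\eta_\infty)-R(t)\ge0$ satisfies $\partial_ty\le-cy^\sigma$, and $y=O(\omega_\sigma)$. Finally, $\|u(t)-u_\infty\|^q\le Cy(t)$ by~\eqref{eq:length}.
\end{proof}

\paragraph{Sharpness}
The rates are attained already for one state and two actions, where the probability $x$ of the worse action satisfies $-\partial_tx\asymp x^\sigma$. We now show that the three main hypotheses are needed. In all examples $U=0$.

\begin{example}[Exceptional rewards]\label{ex:generic}
In contrast to the fully observable tabular case, a unique maximizer is not enough. Let $\cS=\cA=\{0,1\}$ and $\mu>0$, and let the next state equal the current action. There is a single observation, so a softmax policy is described by the probability $x$ of action $1$, and $\rho(1)=(1-\gamma)\mu(1)+\gamma x$. The reward $r(s,a)=-a\,(s-(1-\gamma)\mu(1))$ gives $R=-\gamma x^2$. Kakade's flow is $\partial_tx=-2\gamma x^2(1-x)$, so the optimality gap is of order $t^{-2}$. By~\eqref{eq:compare} the same holds for Morimura's flow.
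\end{example}

In the next two examples there is one state and there are three actions. The reward is any vector in the open set $\{r_1>r_2\}$.

\begin{example}[An analytic class that is not definable]\label{ex:definable}
For $0<\theta<1/2$ let $\pi_\theta=(1-\theta-z,\theta,z)$ with $z=\theta^{10}(2+\sin\theta^{-8})$. Then $z'=-8\theta\cos\theta^{-8}+O(\theta^9)$ and $R'=r_2-r_1+O(\theta)$. The Fisher metric is $G=z'^2/z+O(1/\theta)$. From a small initial value $\theta_0$, the flow reaches $\theta$ at a time $t\asymp\int_\theta^{\theta_0}G\asymp\theta^{-7}$. Hence $r_1-R(t)\asymp t^{-1/7}$. The closure of the class is a $C^1$ curve on which $R$ has non-zero slope at the limit, so the problem is non-degenerate in the Euclidean sense.
\end{example}

\begin{example}[The case $\sigma\ge2$]\label{ex:sigma}
Let $N\ge2$. For $\sigma>2$ take the log-linear policy with logits $(0,-\theta,-N\theta)$. For large $\theta$ we have $R'\asymp r_1-R\asymp e^{-\theta}$ and $G_\sigma\asymp e^{N(\sigma-2)\theta}$. The flow from a large initial value therefore satisfies
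\[
r_1-R(t)\asymp t^{-1/(1+N(\sigma-2))}.
\]
For $\sigma=2$ the logits $(0,-\theta,-e^{N\theta})$ give $G_2\asymp e^{2N\theta}$ and $r_1-R(t)\asymp t^{-1/(1+2N)}$. So for $\sigma\ge2$ no polynomial rate is valid for all definable classes. In particular the rate $t^{-1/(\sigma-1)}$, which was observed numerically for tabular policies and $\sigma\ge2$ in~\cite{MM}, does not carry over.
\end{example}

\section{Convergence in discrete time}\label{sec:discrete}

In this section $U=0$, and $h>0$ denotes the step size. We use the following standard argument, compare~\cite{attouch}.

\begin{lemma}[Rates for ascent sequences]\label{lem:sequence}
Let $\cC\subseteq\cN$ be finite and non-empty, and let $\eta_k\in\cN$ satisfy
\begin{equation}\label{eq:ascent}
\fR(\eta_{k+1})-\fR(\eta_k)\ge c\max\big\{E(\eta_k,\cC)^\sigma,\ \|u_{k+1}-u_k\|^2\big\}\qquad\text{for all }k .
\end{equation}
Then $\eta_k$ converges to some $\eta_\infty\in\cC$, and $E(\eta_k,\eta_\infty)=O(\omega_\sigma(k))$.
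\end{lemma}

\begin{proof}
The left side of~\eqref{eq:ascent} tends to zero. So the sequence approaches the finite set $\cC$ with vanishing steps, and converges to some $\eta_\infty\in\cC$. Put $y_k=\fR(\eta_\infty)-\fR(\eta_k)$. If some $y_k$ is zero, the sequence is eventually constant. Otherwise $y_k-y_{k+1}\ge cy_k^\sigma$ for large $k$. For $\sigma=1$ this is geometric decay. For $\sigma>1$, convexity gives $y_{k+1}^{1-\sigma}-y_k^{1-\sigma}\ge c(\sigma-1)$. Thus $y_k=O(\omega_\sigma(k))$. Moreover, for large $k$,
\[
\|u_{k+1}-u_k\|\le C(y_k-y_{k+1})^{1/2}\le C(y_k-y_{k+1})\,y_k^{-\sigma/2}\le C\big(y_k^{1/q}-y_{k+1}^{1/q}\big).
\]
Summation gives $\|u_k-u_\infty\|^q\le Cy_k$.
\end{proof}

\subsection{Log-linear policies}

Consider the class $\pi_\theta(a|s)\propto\exp\langle\theta,\varphi(s,a)\rangle$, $\theta\in\R^p$, with arbitrary features $\varphi(s,a)\in\R^p$.

\begin{theorem}[Convergence rates of the NPG iteration]\label{thm:loglinear}
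Consider a log-linear class, let $G$ be $G_K$ or $G_\sigma$ with $1\le\sigma<2$, and let $r\notin\Sigma$ and $\cC$ be as in Theorem~\ref{thm:main}. There is $h_0>0$ such that for all $h\in(0,h_0]$ and all $\theta_0$, the iterates
\[
\theta_{k+1}=\theta_k+h\,G(\theta_k)^+\nabla R(\theta_k)
\]
satisfy $E(\eta_{\theta_k},\eta_\infty)=O(\omega_\sigma(k))$ for some $\eta_\infty\in\cC$. In particular, the iterations of Kakade and of Morimura converge linearly.
\end{theorem}

Although $G(\theta)$ degenerates as $\theta\to\infty$, the natural gradient stays bounded. This rests on a classical formula for weighted least squares~\cite{dikin,bental}. If $X$ has full column rank and $D$ is a positive diagonal matrix, then
\begin{equation}\label{eq:wls}
(X^\top DX)^{-1}X^\top Dy=\frac{\sum_I\lambda_I\,X_I^{-1}y_I}{\sum_I\lambda_I},\qquad\lambda_I=\det(X_I)^2\prod_{i\in I}D_{ii},
\end{equation}
where $I$ runs over the sets of rows that form an invertible square matrix $X_I$. Hence the $D$-orthogonal projections onto a fixed subspace are bounded uniformly in $D$.

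\begin{lemma}[Sufficient ascent]\label{lem:bounded}
For a log-linear class and any $r$, the vector field $w(\theta)=G(\theta)^+\nabla R(\theta)$ is smooth and bounded. For all $\theta$ and all $h\in[0,1]$,
\[
R(\theta+hw)-R(\theta)\ge(h-Ch^2)\,g(\theta)^2,\qquad\|u_{\theta+hw}-u_\theta\|\le Ch\,g(\theta).
\]
\end{lemma}

\begin{proof}
Fix $\theta$, write $\pi=\pi_\theta$ and $\eta=\eta_\theta$, and let $a_s$ be a most likely action in state $s$. Then $\eta(s,a_s)\ge c$. For an arbitrary direction $w\in\R^p$ put $x_w(s,a)=\langle w,\varphi(s,a)-\varphi(s,a_s)\rangle$. The space $W=\{x_w:w\in\R^p\}$ is one of finitely many, as $\theta$ varies. Let $\xi_w$ be the derivative in direction $w$ of $\log\pi_\theta$ if $G=G_K$, and of $\log\eta_\theta$ if $G=G_\sigma$. In both cases $w^\top Gw'=\langle\eta^{2-\sigma}\xi_w,\xi_{w'}\rangle$.

The derivative of $\pi_\theta(a|s)$ in direction $w$ is $\pi(a|s)\big(x_w(s,a)-\sum_b\pi(b|s)x_w(s,b)\big)$. This is a linear function of $\eta x_w$ with bounded coefficients. Since $\log\rho^\pi$ and $R$ are smooth in $\pi$, it follows that
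\[
\xi_w=x_w+\Lambda(\eta x_w),\qquad\langle\nabla R,w\rangle=\langle\ell,\eta x_w\rangle .
\]
Here the matrix $\Lambda$ and the vector $\ell$ are bounded uniformly in $\theta$, and the row $(s,a)$ of $\Lambda$ does not depend on $a$. In particular $x_w(s,a)=\xi_w(s,a)-\xi_w(s,a_s)$, and so
\begin{equation}\label{eq:x}
\langle\eta,x_w^2\rangle\le\langle\eta^{2-\sigma},x_w^2\rangle\le C\,w^\top Gw .
\end{equation}
With~\eqref{eq:g} this shows $g\le C$.

Now let $w=G^+\nabla R$, $x=x_w$ and $\xi=\xi_w$. As $w^\top Gw=g^2\le C$, the vectors $\eta x$ and $\eta^{2-\sigma}\xi$ are bounded. The equation $Gw=\nabla R$ says that
\[
\langle\eta^{2-\sigma}(x-y),x'\rangle=0\quad\text{for all }x'\in W,\qquad\text{where }y=\eta^{\sigma-1}\big(\ell-\Lambda^\top(\eta^{2-\sigma}\xi)\big)-\Lambda(\eta x).
\]
Thus $x$ is a weighted projection of the bounded vector $y$ onto $W$, and $\|x\|\le C$ by~\eqref{eq:wls}. The kernel of $G$ is $\{w':x_{w'}=0\}$, which does not depend on $\theta$, and $w$ is orthogonal to it. So $w(\theta)$ is smooth and bounded.

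For $t\in[0,1]$ the policy $\pi_t=\pi_{\theta+tw}$ is proportional to $\pi e^{tx}$. Hence $\pi_t\asymp\pi$ and $\eta_t\asymp\eta$ entrywise. By~\eqref{eq:x},
\[
\|\partial_t\pi_t\|\le Cg,\qquad\|\partial_t^2\pi_t\|\le Cg^2,\qquad|\partial_t\log\eta_t|\le|x|+Cg .
\]
The first two bounds give $|\partial_t^2R(\pi_t)|\le Cg^2$, while $\partial_tR(\pi_t)=g^2$ at $t=0$. The third bound and~\eqref{eq:x} give $\|\partial_tu_t\|\le Cg$. Integration in $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loglinear}]
For small $h$, Lemma~\ref{lem:bounded} gives $R(\theta_{k+1})-R(\theta_k)\ge\frac h2g(\theta_k)^2$ and $\|u_{k+1}-u_k\|\le Chg(\theta_k)$. Together with~\eqref{eq:main} this implies~\eqref{eq:ascent}, and Lemma~\ref{lem:sequence} applies.
\end{proof}

\subsection{KL-penalized updates for arbitrary definable classes}

For neural networks one commonly replaces the explicit NPG step by approximate maximization of the surrogate
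\[
S_h(\pi',\pi)=\sum_{s,a}\rho^\pi(s)Q^\pi(s,a)\big(\pi'(a|s)-\pi(a|s)\big)-\frac1hD(\pi',\pi).
\]
Here $D(\pi',\pi)$ is the $\rho^\pi$-average over states of either $D_{KL}(\pi(\cdot|s),\pi'(\cdot|s))$, as in the penalty form of proximal policy optimization~\cite{schulman}, or of $D_{KL}(\pi'(\cdot|s),\pi(\cdot|s))$, as in mirror descent policy optimization~\cite{tomar}. Both induce Kakade's metric to second order. For a set of policies $\Pi$ and $\delta>0$, the best surrogate value available near $\pi\in\Pi$ is
\[
\psi^{h,\delta}_r(\pi)=\sup\{S_h(\pi',\pi):\pi'\in\Pi,\ \|\pi'-\pi\|\le\delta\}\in[0,\infty).
\]

\begin{theorem}[Linear convergence of KL-penalized updates]\label{thm:prox}
Let $\Pi\subseteq\Delta_\cA^\cS$ be any non-empty definable set. For almost every $r$ there is $h_0>0$ such that the following holds for all $h\in(0,h_0]$, $\delta>0$ and $\kappa\in(0,1]$. There are a finite set $\cC$ and $c>0$ such that every sequence $\pi_k\in\Pi$ with
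\begin{equation}\label{eq:inexact}
S_h(\pi_{k+1},\pi_k)\ge\kappa\,\psi_r^{h,\delta}(\pi_k)\qquad\text{for all }k
\end{equation}
satisfies $E(\eta^{\pi_k},\eta_\infty)=O(e^{-ck})$ for some $\eta_\infty\in\cC$. Here $E$ is taken with $q=2$.
\end{theorem}

No smoothness of $\Pi$ is needed, and for $\kappa<1$ an admissible update always exists. Condition~\eqref{eq:inexact} is an accuracy requirement on the inner optimization, whose cost we do not analyze.

\begin{proof}
We use Setting~\ref{set:main} with $\Theta=\Pi$. Since $R$ is smooth in $\pi$, the policy gradient theorem gives
\begin{equation}\label{eq:taylor}
\big|R(\pi')-R(\pi)-S_h(\pi',\pi)-h^{-1}D(\pi',\pi)\big|\le C\|\pi'-\pi\|^2
\end{equation}
whenever $D$ is finite. The KL divergence dominates the squared Hellinger distance. With its chain rule and Assumption~\ref{ass:pos} we obtain
\begin{equation}\label{eq:divergences}
c\big(\|\pi'-\pi\|^2+\|u'-u\|^2\big)\le D(\pi',\pi)\le C\,J(\eta^{\pi'},\eta^\pi).
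\end{equation}
The constants in~\eqref{eq:taylor} and~\eqref{eq:divergences} do not depend on $h$.

We first show that $\psi^{h,\delta}$ is a progress measure for all $h,\delta>0$. It is definable. Given a test family $\pi_\eps(\tau)$, (T2) lets us choose the sign of $\tau$ so that $R(\pi_\eps(\tau))-R(\pi_\eps(0))\ge c|\tau|b_\eps$. By~\eqref{eq:taylor}, \eqref{eq:divergences}, (T3) and $a_\eps^2\le b_\eps$,
\[
S_h(\pi_\eps(\tau),\pi_\eps(0))\ge\big(c|\tau|-C\tau^2-o(1)\big)\,b_\eps .
\]
By (T1), $\|\pi_\eps(\tau)-\pi_\eps(0)\|\le C|\tau|$. A small fixed value of $|\tau|$ thus gives $\liminf\psi_r^{h,\delta}(\pi_\eps(0))/b_\eps>0$.

Apply Proposition~\ref{prop:master} to $\psi^{1/m,1/m}$ for $m=1,2,\dots$, and let $r$ avoid all of the exceptional sets. Since $\psi^{h,\delta}$ is non-decreasing in $h$ and $\delta$, for all $h,\delta>0$ there is a finite set $\cC$ with $\psi_r^{h,\delta}(\pi)\ge cE(\eta^\pi,\cC)$ on $\Pi$. For small $h$, \eqref{eq:taylor} and~\eqref{eq:divergences} give
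\[
R(\pi_{k+1})-R(\pi_k)\ge S_h(\pi_{k+1},\pi_k)+\frac1{2h}D(\pi_{k+1},\pi_k)\ge c\kappa\,E(\eta^{\pi_k},\cC)+c\|u_{k+1}-u_k\|^2 .
\]
Lemma~\ref{lem:sequence} with $\sigma=1$ finishes the proof.
\end{proof}

\subsection{Optimality of the limit}

\begin{corollary}[Local convergence to the best policy in the class]\label{cor:best}
For almost every $r$, the objective has a unique maximizer $\eta^*$ on $\cN_\Theta$. In each of Theorems~\ref{thm:flow} (with $T=\infty$), \ref{thm:loglinear} and~\ref{thm:prox} there is then $\eps>0$ such that $\eta_\infty=\eta^*$ whenever the initial objective value exceeds $\fR(\eta^*)-\eps$.
\end{corollary}

\begin{proof}
Every maximizer is a subgradient of the convex function $r\mapsto\max_{\cN_\Theta}\fR_r$, which is differentiable almost everywhere. This gives uniqueness. Choose $\eps$ smaller than $\fR(\eta^*)-\fR(\bar\eta)$ for all $\bar\eta\in\cC\setminus\{\eta^*\}$. The claim follows because the objective is non-decreasing along the trajectory and $\eta_\infty\in\cC$.
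\end{proof}

For memoryless policies in POMDPs we can describe the limit from almost every starting point. Suppose that the observation is a surjective function $o(s)$ of the state, and consider the tabular softmax class $\pi_\theta(a|s)\propto\exp\theta_{o(s),a}$. We identify its closure with $\Delta_\cA^\cO$. The use of the center-stable manifold theorem below follows~\cite{panageas}.

\begin{theorem}[Linear convergence to strict local maximizers]\label{thm:localmax}
For this class let $G=G_K$ and $r\notin\Sigma$. For every sufficiently small $h>0$ and almost every $\theta_0$, Kakade's iteration converges linearly to a strict local maximizer of $R$ on $\Delta_\cA^\cO$.
\end{theorem}

\begin{proof}
Let $\rho^\pi(o)$ be the frequency of the observation $o$. Let $A^\pi(o,a)$ be the average of the advantage $Q^\pi(s,a)-\sum_b\pi(b|o)Q^\pi(s,b)$ over the states with $o(s)=o$, weighted by $\rho^\pi(s)$. The matrix $G_K$ is block diagonal, and a direct computation shows that the iteration is $\pi_{k+1}=\Phi(\pi_k)$, where
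\[
\Phi(\pi)(a|o)\propto\pi(a|o)\,e^{hA^\pi(o,a)},\qquad\text{and that}\qquad g^2=\sum_{o,a}\rho^\pi(o)\pi(a|o)A^\pi(o,a)^2 .
\]
The map $\Phi$ is smooth near $\Delta_\cA^\cO$ in its affine hull. For small $h$ it is $C^1$-close to the identity and hence a local diffeomorphism.

By Theorem~\ref{thm:loglinear} the iterates converge linearly to one of finitely many policies. Let $\bar\pi$ be such a limit. Since $g(\theta_k)\to0$, the function $A^{\bar\pi}$ vanishes on the support of $\bar\pi$. Off the support it is non-positive, because $\pi_{k+1}(a|o)/\pi_k(a|o)\to e^{hA^{\bar\pi}(o,a)}$. By~\eqref{eq:main} and continuity,
\begin{equation}\label{eq:local}
g^2\ge c\,\|\sqrt\pi-\sqrt{\bar\pi}\|^2\qquad\text{for all }\pi\in\Delta_\cA^\cO\text{ near }\bar\pi .
\end{equation}
If we move mass $\eps$ to a pair $(o,a)$ off the support, the left side is $\eps\rho^{\bar\pi}(o)A^{\bar\pi}(o,a)^2+O(\eps^2)$ and the right side is at least $c\eps$. So $A^{\bar\pi}(o,a)<0$, which is strict complementarity. Let $F$ be the face of $\Delta_\cA^\cO$ that contains $\bar\pi$ in its relative interior. On $F$, \eqref{eq:local} gives $\|\nabla(R|_F)(\pi)\|\ge c\|\pi-\bar\pi\|$, so the Hessian $H$ of $R|_F$ at $\bar\pi$ is non-degenerate.

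If $F$ is a vertex or $H$ is negative definite, then $\bar\pi$ is a strict local maximizer by the second-order sufficient condition. Otherwise $H$ has a positive eigenvalue. On the tangent space of $F$ we have $D\Phi(\bar\pi)=I+hG_F^{-1}H$, where $G_F$ is Kakade's metric on $F$. So $D\Phi(\bar\pi)$ has an eigenvalue larger than one. By the center-stable manifold theorem~\cite[Theorem~III.7]{shub}, the points whose orbits stay in a small neighborhood of $\bar\pi$ lie in a submanifold of positive codimension. Preimages of null sets under the iterates of $\Phi$, and under the submersion $\theta\mapsto\pi_\theta$, are null sets. Hence only a null set of initial parameters leads to $\bar\pi$.
\end{proof}

This conclusion does not extend to arbitrary features.

\begin{example}[A limit that is not a local maximizer]\label{ex:notmax}
Take one state and four actions with features $(0,0),(1,0),(1,1),(1,2)$, and let $r$ be close to $(0,-1,-3,1)$. Kakade's natural gradient is the slope of the $\pi$-weighted affine least squares fit of $r$. By~\eqref{eq:wls} it tends to $(r_2-r_1,r_3-r_2)\approx(-1,-2)$ as the second parameter tends to $-\infty$, uniformly in the first. So from a half-plane of initial values both parameters tend to $-\infty$, and the policy converges to the first action. The policies with $\theta=(-3t,t)$ have the same limit as $t\to\infty$, and their reward exceeds $r_1$ for large $t$.
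\end{example}

\section{Discussion}

For almost every reward, the rates that~\cite{MM} proved for regular parametrizations hold for all global NPG flows over smooth definable classes, with or without full observability. They also hold for the two discrete schemes of Section~\ref{sec:discrete}. The proof uses the linearity of the reward in the state-action frequency, but not the convexity of the feasible set. Among the $\sigma$-geometries with $\sigma\ge1$, the rate is independent of the class exactly for $\sigma<2$.

The results have three main limitations. First, they describe how fast the limit is approached, and control its quality only in Corollary~\ref{cor:best} and Theorem~\ref{thm:localmax}. Second, the constants and the size of $\cC$ come from a non-quantitative argument, and structured rewards such as sparse ones may be exceptional. Bounds on the constants under a small random perturbation of the reward would turn the rates into complexity estimates. Third, we assume exact gradients. Since~\eqref{eq:main} holds at every parameter, it may also serve as a starting point for the analysis of sampled updates.

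\begin{thebibliography}{99}\small
\bibitem{agarwal} A.~Agarwal, S.~Kakade, J.~Lee, G.~Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. \emph{JMLR} 22, 2021.
\bibitem{alfano} C.~Alfano, R.~Yuan, P.~Rebeschini. A novel framework for policy mirror descent with general parameterization and linear convergence. \emph{NeurIPS}, 2023.
\bibitem{attouch} H.~Attouch, J.~Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.} 116, 2009.
\bibitem{azizzadenesheli} K.~Azizzadenesheli, Y.~Yue, A.~Anandkumar. Policy gradient in partially observable environments: approximation and convergence. arXiv:1810.07900.
\bibitem{bental} A.~Ben-Tal, M.~Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra Appl.} 139, 1990.
\bibitem{BDL} J.~Bolte, A.~Daniilidis, A.~Lewis. Generic optimality conditions for semialgebraic convex programs. \emph{Math. Oper. Res.} 36, 2011.
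\bibitem{cayci} S.~\c{C}ayc\i, N.~He, R.~Srikant. Finite-time analysis of natural actor-critic for POMDPs. \emph{SIAM J. Math. Data Sci.} 6, 2024.
\bibitem{cen} S.~Cen, C.~Cheng, Y.~Chen, Y.~Wei, Y.~Chi. Fast global convergence of natural policy gradient methods with entropy regularization. \emph{Oper. Res.} 70, 2022.
\bibitem{chen} H.~Chen, J.~Fan, A.~M.-C.~So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536.
\bibitem{dikin} I.~I.~Dikin. On the convergence of an iterative process (in Russian). \emph{Upravlyaemye Sistemy} 12, 1974.
\bibitem{dries} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{DMM} L.~van den Dries, A.~Macintyre, D.~Marker. The elementary theory of restricted analytic fields with exponentiation. \emph{Ann. of Math.} 140, 1994.
\bibitem{DM} L.~van den Dries, C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.
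\bibitem{DIL} D.~Drusvyatskiy, A.~Ioffe, A.~Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{kakade} S.~Kakade. A natural policy gradient. \emph{NeurIPS}, 2001.
\bibitem{khodadadian} S.~Khodadadian, P.~Jhunjhunwala, S.~Varma, S.~Maguluri. On the linear convergence of natural policy gradient algorithm. \emph{IEEE CDC}, 2021.
\bibitem{kurdyka} K.~Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier} 48, 1998.
\bibitem{liwei} W.~Li, K.~Wei. On the policy convergence of policy mirror descent methods. arXiv:2607.11626.
\bibitem{marker} D.~Marker, C.~Miller. Levelled o-minimal structures. \emph{Rev. Mat. Univ. Complut. Madrid} 10, 1997.
\bibitem{mei} J.~Mei, B.~Dai, A.~Agarwal, M.~Ghavamzadeh, C.~Szepesv\'ari, D.~Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. \emph{NeurIPS}, 2023.
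\bibitem{morimura} T.~Morimura, E.~Uchibe, J.~Yoshimoto, K.~Doya. A new natural policy gradient by stationary distribution metric. \emph{ECML PKDD}, 2008.
\bibitem{MCM} J.~M\"uller, S.~\c{C}ayc\i, G.~Mont\'ufar. Fisher-Rao gradient flows of linear programs and state-action natural policy gradients. arXiv:2403.19448.
\bibitem{MM} J.~M\"uller, G.~Mont\'ufar. Geometry and convergence of natural policy gradient methods. arXiv:2211.02105.
\bibitem{nanda} P.~Nanda, Z.~Chen. Natural policy gradient as doubly smoothed policy iteration: a Bellman-operator framework. arXiv:2605.10671.
\bibitem{panageas} I.~Panageas, G.~Piliouras, X.~Wang. Multiplicative weights updates as a distributed constrained optimization algorithm: convergence to second-order stationary points almost always. \emph{ICML}, 2019.
\bibitem{schulman} J.~Schulman, F.~Wolski, P.~Dhariwal, A.~Radford, O.~Klimov. Proximal policy optimization algorithms. arXiv:1707.06347.
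\bibitem{shub} M.~Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\bibitem{tomar} M.~Tomar, L.~Shani, Y.~Efroni, M.~Ghavamzadeh. Mirror descent policy optimization. \emph{ICLR}, 2022.
\bibitem{vlassis} N.~Vlassis, M.~Littman, D.~Barber. On the computational complexity of stochastic controller optimization in POMDPs. \emph{ACM Trans. Comput. Theory} 4, 2012.
\bibitem{xiao} L.~Xiao. On the convergence rates of policy gradient methods. \emph{JMLR} 23, 2022.
\bibitem{yuan} R.~Yuan, S.~Du, R.~Gower, A.~Lazaric, L.~Xiao. Linear convergence of natural policy gradient methods with log-linear policies. \emph{ICLR}, 2023.
\bibitem{zhang} R.~Zhang, J.~Mei, B.~Dai, D.~Schuurmans, N.~Li. On the global convergence rates of decentralized softmax gradient play in Markov potential games. arXiv:2202.00872.
\end{thebibliography}

\end{document}
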